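# Two orthonormal sines are harder than three for one gradient step: width exponents with abundant data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how wide a shallow sine network must be to learn a sum of sines when its first layer takes a single gradient step. Hwang, Kim and Yang [8] proved that, for Gaussian inputs in $\mathbb R^d$ and the target $\sin\langle u,x\rangle$ with $\|u\|\le2$, their layerwise algorithm succeeds with a width independent of $d$. We compute the limiting risk of the same algorithm as $d\to\infty$, with width $d^\beta$ and a polynomial sample size of at least $d^{2\beta+4}$, for $\beta$ outside a discrete set. The target is a fixed multi-index sum of sines with a non-zero linear part. Our lower bound holds for every learning rate and every second layer, and the algorithm attains it under a non-degeneracy condition.

For $r$ sines with orthonormal frequency vectors, the exponent $\beta$ needed for risk $\epsilon$ is $(1+o(1))\ell$ when $r=2$, but only $(1+o(1))\sqrt{2\ell}$ for each $r\ge3$. Here $\ell=\log(1/\epsilon)/\log\log(1/\epsilon)$, and $\epsilon\to0$ after $d\to\infty$. Thus the dimension-free guarantee fails for every $r\ge2$, and it fails most severely for two sines. The saving for $r\ge3$ occurs even though all neurons align with one and the same direction.

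## 1. Introduction

A single large gradient step on the first layer is a standard model of feature learning [1, 5, 6]. Its analysis usually goes through alignment: one finds the directions towards which the neurons move, and shows that the second layer can fit functions of those directions. In the remaining directions the network is expected to behave like a random-feature model, which needs about $d^k$ neurons to fit polynomials of degree $k$ [6, 7].

Hwang, Kim and Yang [8] carried out such an analysis for a sine network and the target $\sin\langle u,x\rangle$ with $\|u\|\le2$. They showed that any fixed risk can be reached with a width that does not depend on $d$. They also asked whether this extends to multi-index targets, and ran an experiment with $\sin\langle u_1,x\rangle+\sin\langle u_2,x\rangle$ for nearly orthogonal unit vectors. It showed only a small advantage over random features.

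We ask how far their width guarantee extends to sums

$$f^*(x)=\sum_j b_j\sin\langle u_j,x\rangle. \tag{1}$$

We assume that $f^*$ is fixed and has a non-zero linear part, that the width is $d^\beta$, and that the sample size is polynomial and at least $d^{2\beta+4}$. Every neuron then aligns with the linear part of $f^*$. We call the other relevant directions *hidden*. The gradient step reduces the overlap of a neuron with the hidden directions, from about $d^{-1/2}$ to at most $d^{-1+o(1)}$.

Alignment therefore suggests that degree $k$ in the hidden directions costs at least $d^k$ neurons. We prove that $d^k$ is the exact cost for two orthonormal sines. For three or more, the exact cost is $d^{\sqrt{2k}+O(1)}$, and $d^{2\sqrt{2k}+O(1)}$ samples suffice. Both statements follow from one formula for the limiting risk, valid for non-degenerate targets and for $\beta$ outside a discrete set.

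The formula depends on how flat a certain hypersurface is, namely the set of initial weights whose neurons are uncorrelated with the target. For two orthonormal sines it is a hyperplane, and for three it is curved.

## 2. Setup

We use the model and the algorithm of [8]. The training inputs $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,I_d)$, and $y_j=f^*(x_j)$. The network is $f(x;A,W)=\sum_{i=1}^m a_i\sin\langle w_i,x\rangle$ with $m$ even. Its risk is $\mathcal R(A,W)=\frac12\|f(\cdot;A,W)-f^*\|^2$, where the norm is that of $L^2(\mathcal N(0,I_d))$.

For $i\le m/2$, the initial weights $w_i^{(0)}$ are i.i.d. and spherically symmetric, with $\exp(-\|w_i^{(0)}\|^2/2)$ uniform on $[0,1]$, and the $a_i^{(0)}$ are independent random signs. The other half is given by $w_{i+m/2}^{(0)}=w_i^{(0)}$ and $a_{i+m/2}^{(0)}=-a_i^{(0)}$.

> **Algorithm 1** (from [8]). Let $\widehat{\mathcal R}(A,W)=\frac1{2N}\sum_j(y_j-f(x_j;A,W))^2$ and $\lambda_1=1/\eta_1$.
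>
> 1. Obtain $W^{(1)}$ from $W^{(0)}$ by one gradient step of size $\eta_1$ on $\widehat{\mathcal R}(A^{(0)},W)+\frac{\lambda_1}2\|W\|^2$.
> 2. Obtain $A^{(T)}$ from $A^{(0)}$ by $T$ gradient steps of size $\eta_2$ on $\widehat{\mathcal R}(A,W^{(1)})+\frac{\lambda_2}2\|A\|^2$, using the same data.

The target is a finite sum (1). The coefficients $b_j$ and the Gram matrix of the $u_j$ stay fixed as $d\to\infty$. We assume that $U=\operatorname{span}\{u_j\}$ has dimension $r\ge2$, and that

$$\mathbb E[f^*(x)x]=\gamma v\qquad\text{with }\gamma>0,\ \|v\|=1.$$

The hidden subspace is $H=U\cap v^\perp$, and we put $V=U^\perp$. Subscripts $v,H,U,V$ denote components of a vector. Write $f^*=\sum_{k\ge0}f_k^*$, where $f_k^*$ has Hermite degree exactly $k$ in $x_H$ and depends arbitrarily on $x_v$. Set

$$\mathcal R_K=\frac12\sum_{k>K}\|f_k^*\|^2 .$$

The correlation of a neuron with the target is

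$$\mathbb E[f^*(x)\sin\langle w,x\rangle]=e^{-\|w\|^2/2}F(w_U),\qquad F(t)=\sum_j b_je^{-\|u_j\|^2/2}\sinh\langle u_j,t\rangle. \tag{2}$$

The function $F$ is odd and $\nabla F(0)=\gamma v$. Hence $F|_H$ vanishes at the origin to some order $q\in\{3,5,7,\dots,\infty\}$, which we call the *flatness* of $f^*$. It measures how closely the hypersurface $\{F=0\}$ follows its tangent plane $H$. For $q<\infty$, let $F_q$ be the degree-$q$ term of $F|_H$. Also let

$$M=\gamma^{-1}\partial_v\nabla_H^2F(0)-I_H.$$

We call $f^*$ *non-degenerate* if both of the following hold:

- if $q<\infty$, then $\det\nabla^2F_q$ is not identically zero on $H$;
- if $q>3$, then $M$ is invertible.

The first condition is automatic when $r=2$.

## 3. Theoretical Result

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$, over the data and the initialisation. For non-integer $\beta>0$ with fractional part $\{\beta\}$, define

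$$\kappa(\beta)=\sum_{l=0}^{\lfloor\beta\rfloor}\Big(\beta-l+\frac12\Big)=\frac{(\beta+1)^2-\{\beta\}^2}{2}.$$

**Theorem 1** *Let $f^*$ be as in Section 2, with flatness $q$. Fix $\epsilon>0$, a non-integer $\beta>0$, and $\alpha\ge2\beta+4$. Let $m=2\lceil d^\beta\rceil$, $N=\lceil d^\alpha\rceil$ and*

$$K=\max\Big\{\lfloor\beta\rfloor,\ \Big\lfloor\frac{2\kappa(\beta)}{q-1}\Big\rfloor\Big\},$$

*where the second entry is zero if $q=\infty$.*

*(i) W.h.p., for every learning rate $\eta_1>0$ and every $A\in\mathbb R^m$,*

$$\mathcal R(A,W^{(1)})\ge\mathcal R_K-\epsilon.$$

*(ii) Suppose also that $f^*$ is non-degenerate and that $2\kappa(\beta)/(q-1)$ is not a positive integer. Fix any $\eta_1>0$, and take $\lambda_2=d^{-3(\beta+1)^2}$ and $\eta_2=1/(m+1)$. Then w.h.p., for all $T\ge(m+1)\lambda_2^{-1}\log d$,*

$$\mathcal R(A^{(T)},W^{(1)})\le\mathcal R_K+\epsilon.$$

Part (i) places no bound on $A$, so it applies even when the second layer is chosen with knowledge of $f^*$. Part (ii) says that Algorithm 1 does as well as such an oracle. The table gives the exponent $\beta$ above which hidden degree $k$ is learnt.

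| hidden degree $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 12 | 50 |
|---|---|---|---|---|---|---|---|---|---|
| $q=3$ | 1/2 | 1 | 3/2 | 2 | 13/6 | 5/2 | 3 | 4 | 9 |
| $q=\infty$ | 1 | 2 | 3 | 4 | 5 | 6 | 8 | 12 | 50 |

For every finite $q$ the threshold is $\sqrt{(q-1)k}+O(1)$ as $k\to\infty$. The theorem is proved in Appendices A–C.

## 4. Examples

The calculations for this section are in Appendix D.

Our main example is $f^*(x)=\sum_{j=1}^r\sin\langle u_j,x\rangle$ with orthonormal $u_j$. It is non-degenerate, with $q=\infty$ for $r=2$ and $q=3$ for $r\ge3$. Let $\beta_r(\epsilon)$ be the infimum of the non-integer $\beta>0$ for which Algorithm 1 has risk at most $\epsilon$ w.h.p., with $m=2\lceil d^\beta\rceil$, $N=\lceil d^{2\beta+4}\rceil$ and some choice of $\eta_1,\eta_2,\lambda_2,T$. The main theorem of [8] gives $\beta_1(\epsilon)=0$.

**Corollary 2** *Let $\ell=\log(1/\epsilon)/\log\log(1/\epsilon)$. As $\epsilon\to0$,*

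$$\beta_2(\epsilon)=(1+o(1))\,\ell,\qquad \beta_r(\epsilon)=(1+o(1))\sqrt{2\ell}\quad\text{for each fixed }r\ge3.$$

Next, take $f^*(x)=\sin\langle u_1,x\rangle+\sin\langle u_2,x\rangle$ with arbitrary linearly independent $u_1,u_2$.

- If $\|u_1\|\ne\|u_2\|$, then $q=3$ and $f^*$ is non-degenerate.
- If $\|u_1\|=\|u_2\|$, then $q=\infty$, and $f^*$ is non-degenerate unless $\|u_1-u_2\|=2$.

The multi-index experiment of [8] used equal norms, which is the exceptional case. For two orthonormal sines and non-integer $\beta<2$, the limiting mean-squared error is $2\mathcal R_1\approx0.098$, while the best linear predictor has error about $0.129$. This agrees qualitatively with the small gap reported there, although that experiment used far fewer samples than Theorem 1 assumes.

Finally, every odd flatness $q\ge3$ occurs for a non-degenerate target. One can take the sum of $\sin\langle u_1,x\rangle$ and a suitable odd trigonometric polynomial in $\langle u_2,x\rangle$, with $u_1,u_2$ orthonormal.

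## 5. Related Works and Future Works

Damian et al. [5] learn multi-index polynomials with one step. They first subtract the linear part of the labels, and they require a non-degenerate expected Hessian, which an odd target cannot have. Algorithm 1 omits this preprocessing. Our lower bound concerns that algorithm and says nothing about the intrinsic hardness of the target.

The closest work on the limits of one step is by Dandi et al. [6]. They prove that a network of bounded width fits only the part of the target in the learnt subspace. For width and sample size $O(d)$, they prove that it does no better than a kernel in the orthogonal directions. They conjecture that the kernel cost $d^k$ persists in those directions at all polynomial scales. Their update retains the initial weights, so Theorem 1 is not a counterexample to their statement. It does show that the analogous statement for Algorithm 1 fails for three orthonormal sines, and that its width part holds for $q=\infty$ at our sample sizes. Precise analyses of one or two steps at width proportional to $d$ appear in [1, 4, 12, 13].

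Ghorbani et al. [7] established the $d^k$ barrier for random features and rotation-invariant kernels, with inputs on the sphere. We use their bound on Gegenbauer Gram matrices. The split of a two-neuron target into a bisector and a harder transverse direction also appears in the study of many-step training by Li et al. [9]. Barzilai and Shamir [2] prove that SGD fails on sines of large frequency, whereas our frequencies are bounded.

Several other tools are borrowed. The closed-form gradient for one sine is in [8]. Recovering derivatives from differences of nearby neurons is classical [14]. Lemma 7 follows the matrix Chernoff argument of Cohen et al. [3], and Lemma 10 is a lower-tail argument in the style of [10, 11].

Three questions remain open.

- We do not know the optimal sample exponent, and neither part of Theorem 1 covers $N<d^{2\beta+4}$.
- Our second layer is ill-conditioned and we allow $d^{O(\beta^2)}$ iterations. We therefore claim no saving in the running time of gradient descent.
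- For degenerate targets, such as $\sin\langle u_1,x\rangle\cos\langle u_2,x\rangle$ with orthonormal $u_1,u_2$, we prove only the lower bound.

## Appendix A. The Updated Weights

We start with the idea of the proof. By (2), the population gradient is

$$g(w)=\mathbb E[f^*(x)\cos\langle w,x\rangle\,x]=e^{-\|w\|^2/2}\big(\nabla F(w_U)-F(w_U)\,w\big). \tag{3}$$

Its component in $V$ is irrelevant to the target, and it vanishes when $F(w_U)=0$. Along this hypersurface, the gradient has a hidden component of size $d^{-(q-1)/2}$. Extracting hidden degree $k$ from it by finite differences requires coefficients of size $d^{k(q-1)/2}$, which also amplify the irrelevant components.

The $d^l$ neurons closest to the hypersurface have irrelevant components of size $d^{l-\beta-1/2}$. They are numerous enough to cancel an error of degree $l$ in $x_V$. Doing so leaves an error of degree $l+1$, smaller by the factor $d^{l-\beta-1/2}$. The product of these factors over $0\le l\le\lfloor\beta\rfloor$ is $d^{-\kappa(\beta)}$, so the scheme works when $k(q-1)/2<\kappa(\beta)$. Appendix B shows that, for $k>\beta$, nothing better is possible. Appendix C carries out the construction.

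**Conventions.** Put $J=\lfloor\beta\rfloor$. Constants $C$ do not depend on $d$ and may change from line to line. We write $X\prec Y$ if, for each fixed $\epsilon'>0$, we have $X\le d^{\epsilon'}Y$ w.h.p. If $X$ and $Y$ depend on a neuron, a training input or a coefficient vector, the bound is required to hold for all of them at once. When $q=\infty$, the terms $F_q$, $\|t\|^{q-1}$, $d^{-(q-1)/2}$ and the like are read as zero.

The network vanishes at initialisation and $\lambda_1=1/\eta_1$. Therefore $w_i^{(1)}=a_i^{(0)}\hat w_i$, where

$$\hat w_i=\frac{\eta_1}N\sum_{j=1}^Ny_j\cos\langle w_i^{(0)},x_j\rangle\,x_j.$$

Since sine is odd, the available predictors are the linear combinations of $\sin\langle\hat w_i,x\rangle$ for $i\le m/2$. We consider only these indices, and regard $\eta_1$ as fixed.

Write $w_i^{(0)}=t_i+\varrho_i\xi_i$, with $t_i\in U$, $\varrho_i\ge0$ and $\xi_i$ a unit vector in $V$. Let $\rho_i=\|w_i^{(0)}\|$ and $c_i=e^{-\rho_i^2/2}$. The $\xi_i$ are i.i.d. uniform and independent of all the $(\rho_i,t_i)$. By (3),

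$$w_i:=\eta_1g(w_i^{(0)})=z_iv+h_i+s_i\xi_i,$$

where, dropping the index,

$$z=\eta_1c\,(\partial_vF(t)-F(t)t_v),\qquad h=\eta_1c\,(\nabla_HF(t)-F(t)t_H),\qquad s=-\eta_1c\,\varrho F(t). \tag{4}$$

Decompose $\hat w_i=\hat z_iv+\hat h_i+\hat s_i\hat\xi_i$ in the same way, giving $\hat s_i$ the sign of $s_i$. Relabel the neurons so that $|s_1|\le|s_2|\le\cdots$. This does not change the joint law of the $\xi_i$.

**Lemma 3 (Hidden part of the gradient)** *Near the origin of $U$, the variables $t_H$ and $\phi=F(t)$ are analytic coordinates. For small real or complex values,*

$$\nabla_HF(t)-F(t)t_H=\nabla F_q(t_H)+\phi Mt_H+O\big(\|t_H\|^q+|\phi|^2+|\phi|\|t_H\|^2\big).$$

**Proof** The first claim follows from $\partial_vF(0)=\gamma\ne0$. Call the left-hand side $\Gamma(t_H,\phi)$. On $\{\phi=0\}$ we have $t_v=O(|F(t_H)|)=O(\|t_H\|^q)$, so $\Gamma(t_H,0)=\nabla F_q(t_H)+O(\|t_H\|^q)$. Since $F$ is odd, $\nabla^2F(0)=0$. Hence, on the same set,

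$$\partial_\phi\Gamma=\frac{\partial_v\nabla_HF}{\partial_vF}-t_H=Mt_H+O(\|t_H\|^2).$$

Taylor expansion in $\phi$ finishes the proof. ■

**Lemma 4 (Geometry of the updated weights)** *Let $\nu_i=\hat s_i/\hat z_i$ and $p_i=\hat h_i/\hat z_i$. Then:*

*(a) $|s_i|^{-1}\prec d^{\beta+1/2}/i$;*

*(b) $\|\hat w_i-w_i\|\prec d^{-\beta-3/2}$ and $\|\hat\xi_i-\xi_i\|\prec1/(id)$;*

*(c) $|\nu_i|\prec d^{-1/2}$, $\ |\nu_i|^{-1}\prec d^{\beta+1/2}/i$, and $\|p_i\|\prec d^{-(q-1)/2}+d^{-1/2}|\nu_i|$.*

**Proof** Call a neuron *regular* if $\min(c,1-c)\ge d^{-\beta-1}$ and $\|t\|\le\rho\,d^{-1/2}\log d$. By a union bound, all neurons are regular w.h.p. For large $d$, a regular neuron has $\rho\le C\sqrt{\log d}$, $\varrho\ge\rho/2$ and $\partial_vF(t)\ge\gamma/2$.

(a) Given $\rho$ and $t_H$ with $\|t_H\|\le\rho/2$, the density of $t_v$ is at most $C\sqrt d/\rho$. Regularity and $|s|\le\delta$ confine $t_v$ to an interval of length $C\delta/(c\rho)$. Using $\rho^2\ge2(1-c)$, we get

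$$\mathbb P(\text{regular},\ |s|\le\delta)\le C\sqrt d\,\delta\int_{d^{-\beta-1}}^{1-d^{-\beta-1}}\frac{dc}{c(1-c)}\le C\sqrt d\,\delta\log d.$$

By Markov's inequality, the probability that at least $i$ regular neurons have $|s|\le i\,d^{-\beta-1/2-\epsilon'}$ is at most $Cd^{-\epsilon'}\log d$. Take a union bound over the $O(\log d)$ indices $i$ that are powers of two, and use monotonicity for the others.

(b) Given the initialisation, each coordinate of $\hat w_i-w_i$ is an average of $N$ independent centred variables with bounded sub-Gaussian norm. A union bound gives $\|\hat w_i-w_i\|\prec\sqrt{d/N}\le d^{-\beta-3/2}$. Together with (a), this yields

$$\|\hat w_i-w_i\|\prec|s_i|/(id). \tag{5}$$

Finally, $\|\hat\xi_i-\xi_i\|\le2\|\hat w_i-w_i\|/|s_i|$.

(c) For regular neurons, (4) gives $z_i=(1+o(1))\eta_1\gamma c_i$ and $|s_i|\prec d^{-1/2}z_i$. Lemma 3 gives

$$\|h_i\|\le Cc_i\big(\|t_i\|^{q-1}+|F(t_i)|\|t_i\|\big)\prec d^{-(q-1)/2}z_i+d^{-1/2}|s_i|.$$

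By (5), these estimates also hold for the hatted quantities, and $\hat s_i/s_i\to1$ uniformly. The bound on $|\nu_i|^{-1}$ follows from (a) and $\hat z_i\le C$. ■

We also need spherical harmonics on the unit sphere of $V$; see [7, Section 5]. Let $D_l\asymp d^l$ be the dimension of the space of harmonics of degree $l$. Let $\sqrt{D_l}\,Y_l(\xi)\in\mathbb R^{D_l}$ list an orthonormal basis of that space, with $Y_0=1$. Then $\langle Y_l(\xi),Y_l(\xi')\rangle=Q_l(\langle\xi,\xi'\rangle)$, where $Q_l$ is the Gegenbauer polynomial with $Q_l(1)=1$. The following facts hold for fixed degrees as $d\to\infty$.

- **(H1)** $\sqrt{D_l}\,Q_l(\zeta/\sqrt d)\to\mathrm{He}_l(\zeta)/\sqrt{l!}$ coefficientwise.
- **(H2)** $\zeta^n=\sum_{l\le n}\pi_{nl}Q_l(\zeta)$, with $\pi_{nn}\to1$ and $0\le\pi_{nl}\le C\sqrt{D_l}\,d^{-n/2}$. The last bound is Bessel's inequality $\pi_{nl}^2/D_l\le\mathbb E\langle\xi,\xi'\rangle^{2n}$.
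- **(H3)** [7, Proposition 3] Fix $l\ge1$ and $\epsilon'>0$. For at most $d^{l-\epsilon'}$ i.i.d. uniform points, the matrix $(Q_l(\langle\xi_i,\xi_j\rangle))_{i,j}$ differs from the identity by $o(1)$ in expected operator norm.

By (H2), for large $d$, any unit vectors $\xi_i'\in V$ and any reals $b_i$ satisfy

$$\Big\|\sum_ib_iY_l(\xi_i')\Big\|\le2\Big\|\sum_ib_i(\xi_i')^{\otimes l}\Big\|. \tag{6}$$

In particular $Y_l$ is $2l$-Lipschitz, so Lemma 4(b) gives $\sum_i\|Y_l(\hat\xi_i)-Y_l(\xi_i)\|^2\prec d^{-2}$. Let $G$ be a set of at most $d^{l-\epsilon'}$ indices chosen independently of the $\xi_i$. By (H3), w.h.p.,

$$\tfrac12\|b\|\le\Big\|\sum_{i\in G}b_iY_l(\hat\xi_i)\Big\|\le2\|b\|\qquad\text{for all }b\in\mathbb R^G. \tag{7}$$

For $l\ge J+1$, the set $G$ may contain all the neurons.

## Appendix B. Proof of Theorem 1(i)

The main step bounds how large the coefficients can be while the components in $V$ stay small.

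**Lemma 5 (Limit of cancellation)** *For $a\in\mathbb R^{m/2}$, let*

$$S=\max_{1\le l\le J+1}\Big\|\sum_ia_i\nu_i^l\hat\xi_i^{\otimes l}\Big\|,\qquad X_l=\Big(\sum_ia_i^2\nu_i^{2l}\Big)^{1/2}.$$

*Then $X_{J+1}\prec S$ and $\|a\|_1\prec d^{\kappa(\beta)}S$.*

**Proof** The first bound follows from (6) and (7).

Fix $\epsilon'\in(0,1)$ and $1\le l\le J$, and put $i_0=\lfloor d^{l-\epsilon'}\rfloor$. Let $B$ be the matrix with columns $Y_l(\xi_i)/i$ for $i>i_0$. Split these indices into consecutive blocks of length at most $i_0$. Applying (H3) to each block gives

$$\mathbb E\|BB^\top\|_{\rm op}\le\sum_{j\ge1}\frac2{(ji_0)^2}\le\frac4{i_0^2}.$$

Thus $\|B\|_{\rm op}\prec1/i_0$. By Lemma 4(b), the same holds with $\hat\xi_i$ in place of $\xi_i$. Since $i/|\nu_i|\prec d^{\beta+1/2}$, it follows that

$$\Big\|\sum_{i>i_0}a_i\nu_i^lY_l(\hat\xi_i)\Big\|+\Big(\sum_{i>i_0}a_i^2\nu_i^{2l}\Big)^{1/2}\prec\frac{d^{\beta+1/2}}{i_0}X_{l+1}.$$

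For the first $i_0$ indices, (6) and (7) give

$$\Big(\sum_{i\le i_0}a_i^2\nu_i^{2l}\Big)^{1/2}\le2\Big\|\sum_{i\le i_0}a_i\nu_i^lY_l(\hat\xi_i)\Big\|\le4S+2\Big\|\sum_{i>i_0}a_i\nu_i^lY_l(\hat\xi_i)\Big\|.$$

As $\epsilon'$ is arbitrary, we obtain

$$X_l\prec S+d^{\beta-l+1/2}X_{l+1}.$$

Moreover, by Cauchy–Schwarz, $\|a\|_1\le X_1(\sum_i\nu_i^{-2})^{1/2}\prec d^{\beta+1/2}X_1$. Chaining these inequalities gives the exponent $\kappa(\beta)$. ■

**Proof of Theorem 1(i)** The vectors

$$\theta_i=\hat w_i/\hat z_i=v+p_i+\nu_i\hat\xi_i$$

do not depend on $\eta_1$. We use only these vectors, so the argument covers all learning rates at once.

For a smooth $f$ with bounded derivatives, put $\mathsf T_n(f)=\mathbb E[\nabla^nf]/\sqrt{n!}$. These maps extend to $L^2$, and the Hermite expansion gives $\langle f,f'\rangle=\sum_n\langle\mathsf T_n(f),\mathsf T_n(f')\rangle$.

Let $f$ be any network with first layer $W^{(1)}$, and fix $n\ge k>K$. Then $\mathsf T_n(f)=\sum_ia_i\theta_i^{\otimes n}$ for some reals $a_i$. For $l\le J+1\le n$, contract $n-l$ factors of this tensor with $v$ and project the other factors onto $V$. This produces $\sum_ia_i\nu_i^l\hat\xi_i^{\otimes l}$ and does not increase the norm. Hence $S\le\|f\|$.

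The tensor $\mathsf T_n(f_k^*)$ is the symmetrisation of $v^{\otimes(n-k)}\otimes C_{nk}$ for a fixed $C_{nk}\in H^{\otimes k}$. We use Lemmas 4(c) and 5, together with $k\ge J+1$ and $|\nu_i|\le1$, to get

$$\begin{aligned}|\langle\mathsf T_n(f),\mathsf T_n(f_k^*)\rangle|&\le C\sum_i|a_i|\|p_i\|^k\\&\prec d^{-k(q-1)/2}\|a\|_1+d^{-k/2}\sqrt m\,X_{J+1}\\&\prec\big(d^{\kappa(\beta)-k(q-1)/2}+d^{(\beta-k)/2}\big)\|f\|.\end{aligned}$$

Both exponents are negative because $k>K$.

The function $f^*_{>K}=\sum_{k>K}f_k^*$ is approximated in $L^2$ by finitely many of its components $(n,k)$, uniformly in $d$. Therefore $\sup_f|\langle f,f^*_{>K}\rangle|/\|f\|\to0$ in probability.

If $\|f\|>2\|f^*\|$, then the risk exceeds $\frac12\|f^*\|^2\ge\mathcal R_K$. Otherwise,

$$\|f^*-f\|\,\|f^*_{>K}\|\ge\langle f^*-f,f^*_{>K}\rangle=\|f^*_{>K}\|^2-o(1),$$

which proves the claim. ■

## Appendix C. Proof of Theorem 1(ii)

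We construct a second layer with small training error, and then show that the output of Algorithm 1 generalises.

Fix $\epsilon_0\in(0,\{\beta\})$. If $K>J$, the assumptions give $K(q-1)/2<\kappa(\beta)$, and we also require

$$(J+1)\epsilon_0<\kappa(\beta)-K(q-1)/2. \tag{8}$$

For $0\le l\le J$, set

$$\bar s_l=d^{l-\beta-1/2+\epsilon_0},\qquad\bar h_l=\max\{d^{-(q-1)/2},\,d^{-1/2}\bar s_l\},\qquad n_l=\lceil d^{l+\epsilon_0/2}\rceil.$$

Both scales are non-decreasing in $l$, and $\bar s_l=o(d^{-1/2})$. The two entries of the maximum have different exponents, because $\beta-\epsilon_0$ is not an integer. For $q=3$ the first entry is the larger one. Define the rescaled parameters

$$\omega_i^{(l)}=(z_i,\ h_i/\bar h_l,\ s_i/\bar s_l)\in\mathbb R^{r+1},$$

and define $\hat\omega_i^{(l)}$ in the same way from $\hat w_i$.

**Lemma 6 (Groups of neurons)** *There are compact cubes $\mathcal Q_0,\dots,\mathcal Q_J\subset\mathbb R^r\times(0,\infty)$, independent of $d$, with the following property. Using auxiliary randomness, one can w.h.p. select disjoint sets $G_l$ of $n_l$ neurons, independently of the $\xi_i$, such that for each $l$ the points $\omega_i^{(l)}$, $i\in G_l$, are i.i.d. uniform on $\mathcal Q_l$.*

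**Proof** Parametrise $(\rho,t)$ by $(\rho,\tau,\sigma)$, where $t_H=\tau/\sqrt d$ and $F(t)=\bar s_l\sigma$. For bounded $(\tau,\sigma)$, the error term in Lemma 3 is $o(\bar h_l)$. By (4), the map $(\rho,\tau,\sigma)\mapsto\omega^{(l)}$ therefore converges to

$$\eta_1e^{-\rho^2/2}\big(\gamma,\ \nabla F_q(\tau),\ -\rho\sigma\big)\qquad\text{or}\qquad\eta_1e^{-\rho^2/2}\big(\gamma,\ \sigma M\tau,\ -\rho\sigma\big),$$

according to which entry defines $\bar h_l$. By non-degeneracy, the limit has an invertible derivative at $(1,\tau_0,-1)$ for some $\tau_0$.

The maps are holomorphic and converge uniformly on a complex neighbourhood of this point, so their derivatives converge as well. By the inverse function theorem, for large $d$ they are diffeomorphisms on a fixed real neighbourhood, with bounded Jacobians. Their images contain a fixed cube $\mathcal Q_l$ on which the last coordinate is positive.

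Given $\rho$, the density of $\sqrt d\,t/\rho$ converges locally uniformly to the standard normal density. Also, $\partial(\sqrt d\,t_v)/\partial\sigma=\sqrt d\,\bar s_l/\partial_vF$. Hence the density of $(\rho,\tau,\sigma)$ on this neighbourhood is at least $\sqrt d\,\bar s_l/C$.

It follows that the law of $\omega^{(l)}$ is a mixture giving weight at least $d^{l-\beta+\epsilon_0}/C$ to the uniform law on $\mathcal Q_l$. Among the $\lceil d^\beta\rceil$ independent neurons, w.h.p. at least $n_l$ come from this component. Choose $n_l$ of them at random to form $G_l$. The groups are disjoint for large $d$, since $s_i\asymp\bar s_l$ on $G_l$. ■

Put $L=\lceil\log d/\sqrt{\log\log d}\,\rceil$. For every constant $C$,

$$C^L=d^{o(1)},\qquad\frac{(C\sqrt{\log d})^L}{L!}=d^{-\omega(1)}. \tag{9}$$

Let $\mathcal P$ be the space of polynomials of degree at most $L$ in $r+1$ variables. It is invariant under rescaling of the variables. Let $\Psi_l$ be the vector of products of Legendre polynomials that forms an orthonormal basis of $\mathcal P$ for the uniform law on $\mathcal Q_l$. The absolute values of all its monomial coefficients sum to at most $C^L$. Thus, on bounded sets, $\Psi_l$ and its derivatives of any fixed order have norm $d^{o(1)}$.

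**Lemma 7 (Prescribing the moments of a group)** *For $i\in G_l$, let*

$$\hat\Phi_i=\Big(\sqrt{D_j}\,\Psi_l(\hat\omega_i^{(l)})\otimes Y_j(\hat\xi_i)\Big)_{0\le j\le l}.$$

*W.h.p., every vector $\mathbf b$ of the same dimension can be written as $\sum_{i\in G_l}a_i\hat\Phi_i$ with $\|a\|\le2d^{-l/2}\|\mathbf b\|$.*

**Proof** The corresponding vectors $\Phi_i$ without hats are i.i.d., with $\mathbb E\Phi_i\Phi_i^\top=I$. Their dimension and squared norm are at most some $B=d^{l+o(1)}$. The matrix Chernoff inequality [15] gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_{i\in G_l}\Phi_i\Phi_i^\top\Big)\le\frac{n_l}2\Big)\le B\,e^{-n_l/(8B)}\to0.$$

By Lemma 4(b), for $i\in G_l$,

$$\|\hat\omega_i^{(l)}-\omega_i^{(l)}\|+\|\hat\xi_i-\xi_i\|\prec\frac{d^{-\beta-3/2}}{d^{-1/2}\bar s_l}\le d^{-l-1/2}.$$

So $\|\hat\Phi_i-\Phi_i\|\prec d^{-1/2}$, and w.h.p. $\sum_i\hat\Phi_i\hat\Phi_i^\top\succeq(n_l/4)I$. The minimum-norm solution $a$ has the stated bound. ■

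Next we express $f^*_{\le K}=\sum_{k\le K}f_k^*$ through derivatives of a neuron. The Hermite truncation of $e^{\mathrm i\langle u_j,x_H\rangle}$ at degree $K$ has the form $\chi_j(\mathrm ix_H)$, where $\chi_j$ is a real polynomial of degree at most $K$. This holds because $\mathrm i^k\mathrm{He}_k(\zeta)$ is a real polynomial in $\mathrm i\zeta$. For smooth $P(z,h,s)$, define

$$\Lambda P=\sum_jb_j\,\big(\chi_j(\nabla_h)P\big)(\langle u_j,v\rangle,0,0),$$

with $b_j,u_j$ as in (1). Applying $\Lambda$ to $e^{\mathrm i\langle zv+h,x\rangle}$ and taking imaginary parts gives

$$\Lambda\big[\sin\langle zv+h,x\rangle\big]=f^*_{\le K}(x). \tag{10}$$

**Lemma 8 (Construction of the second layer)** *W.h.p. there is a vector $a$, supported on $\bigcup_lG_l$, whose moments $\mathcal M_j(P)=\sum_ia_iP(\hat z_i,\hat h_i,\hat s_i)Y_j(\hat\xi_i)$ satisfy:*

*(a) $\mathcal M_0(P)=\Lambda P$ for all $P\in\mathcal P$;*

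*(b) $\mathcal M_j(P)=0$ whenever $1\le j\le J$ and $P\in\mathcal P$ is divisible by $s^j$.*

*Moreover, $Z:=(\sum_ia_i^2\hat s_i^{2J+2})^{1/2}\le d^{-1/C}$ and $\|a\|\le d^{(\beta+1)^2}$.*

**Proof** Let $l_0=0$ if $K>J$, and $l_0=J$ if $K=J$. We choose the coefficients on $G_{l_0},\dots,G_J$ in turn, and set all others to zero. Write

$$G_{\le l}=G_{l_0}\cup\dots\cup G_l,\qquad Z_l=\Big(\sum_{i\in G_{\le l}}a_i^2\hat s_i^{2l+2}\Big)^{1/2}.$$

On $G_{l_0}$, apply Lemma 7 with block $j=0$ of $\mathbf b$ equal to $\Lambda[\Psi_{l_0}(z,h/\bar h_{l_0},s/\bar s_{l_0})]$ and all other blocks zero. This gives (a), and (b) for $j\le l_0$. Since $\Lambda$ takes at most $K$ derivatives in $h$, we have $\|\mathbf b\|\prec\bar h_{l_0}^{-K}$. Hence

$$Z_{l_0}\prec d^{-l_0/2}\,\bar h_{l_0}^{-K}\,\bar s_{l_0}^{\,l_0+1}. \tag{11}$$

Now let $l>l_0$. Let $\Pi_l$ be the linear map that deletes all monomials of degree less than $l$ in the last variable. Apply Lemma 7 on $G_l$, with blocks $j<l$ equal to zero and block $l$ equal to

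$$-\sqrt{D_l}\sum_{i\in G_{\le l-1}}a_i\,(\Pi_l\Psi_l)(\hat\omega_i^{(l)})\otimes Y_l(\hat\xi_i).$$

The moments $\mathcal M_j$ with $j<l$ are unchanged. Since $\Pi_l$ fixes every polynomial divisible by $s^l$, we obtain (b) for $j=l$.

For $i\in G_{\le l-1}$, the points $\hat\omega_i^{(l)}$ lie in a bounded set, because the scales are non-decreasing. Thus $\|(\Pi_l\Psi_l)(\hat\omega_i^{(l)})\|\prec|\hat s_i/\bar s_l|^l$. Also $|G_{\le l-1}|\le d^{l-1+\epsilon_0}$, so (7) applies to each coordinate of $\Pi_l\Psi_l$. It gives $\|\mathbf b\|\prec d^{l/2}\bar s_l^{-l}Z_{l-1}$. The new coefficients therefore have norm $\prec\bar s_l^{-l}Z_{l-1}$. As $|\hat s_i|\le C\bar s_l$ on $G_{\le l}$, we conclude that

$$Z_l\prec\bar s_lZ_{l-1}. \tag{12}$$

If $K>J$, then (11) and (12) give

$$Z\prec d^{K(q-1)/2}\prod_{l=0}^J\bar s_l=d^{K(q-1)/2-\kappa(\beta)+(J+1)\epsilon_0},$$

and the exponent is negative by (8). If $K=J$, then (11) and $\bar h_J\ge d^{-1/2}\bar s_J$ give $Z\prec\bar s_J\le d^{-1/2}$.

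Finally, $|\hat s_i|\ge\bar s_0/C$ on the support of $a$. So $\|a\|\le CZ\bar s_0^{-(J+1)}\le d^{(\beta+1)^2}$. ■

The vector $a$ depends on the training data, so we bound its error directly on that data. Write $\|f\|_N^2=\frac1N\sum_jf(x_j)^2$.

**Lemma 9 (Training error)** *For $a$ as in Lemma 8, the function $f_a(x)=\sum_ia_i\sin\langle\hat w_i,x\rangle$ satisfies $\|f_a-f^*_{\le K}\|_N\to0$ in probability.*

**Proof** Since $N$ and $m$ are polynomial in $d$, w.h.p. every training input $x$ satisfies

$$\|x_U\|\le C\sqrt{\log d},\qquad\tfrac12\sqrt d\le\|x_V\|\le2\sqrt d,\qquad\max_i|\langle\xi_i,x\rangle|\le C\sqrt{\log d}.$$

By Lemma 4(b), the last bound also holds for the $\hat\xi_i$. Let $\bar x=x_V/\|x_V\|$.

We first claim that, for each fixed $j\ge J+1$, w.h.p.

$$\Big\|\sum_ib_i\sqrt{D_j}\,Q_j(\langle\hat\xi_i,\bar x\rangle)\Big\|_N\le2\|b\|\qquad\text{for all }b\in\mathbb R^{m/2}. \tag{13}$$

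Condition on the $\xi_i$, which are independent of the data. The functions $\sqrt{D_j}\,Q_j(\langle\xi_i,\bar x\rangle)$ have population Gram matrix $(Q_j(\langle\xi_i,\xi_{i'}\rangle))_{i,i'}$, whose norm is $1+o(1)$ w.h.p. by (H3). Their fourth moments are bounded by (H1). So the empirical Gram matrix differs from the population one by $O(m^2/N)=o(1)$ in expected squared Frobenius norm. By (H1) and Lemma 4(b), replacing $\xi_i$ by $\hat\xi_i$ changes the $i$-th function by $\prec d^{-1/2}/i$ at each training input. The squares of these changes sum to $o(1)$, which proves (13).

On the support of $a$ we have $\|\hat w_{i,U}\|\le C$ and $|\hat s_i|\le d^{-1/2}$. Hence $|\langle\hat w_i,x\rangle|\le C\sqrt{\log d}$ at the training inputs. Since $\|a\|_1\le d^C$, (9) allows us to replace sine by its Taylor polynomial of degree $L$, both in $f_a$ and in (10), with a uniform error $o(1)$.

Expand this polynomial in $\langle\hat w_{i,U},x_U\rangle$ and $\hat s_i\langle\hat\xi_i,x\rangle$. By Lemma 8(a) and (10), the terms free of $\hat s_i$ sum to $f^*_{\le K}(x)+o(1)$. Therefore

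$$f_a(x)-f^*_{\le K}(x)=o(1)+\sum_{\mu,n}\pm\frac{x_U^\mu}{\mu!\,n!}\sum_ia_i\,\hat w_{i,U}^{\,\mu}\,\hat s_i^n\,\langle\hat\xi_i,x\rangle^n.$$

Here $\mu$ is a multi-index, $n\ge1$, and $|\mu|+n$ is odd and at most $L$.

The terms with $n>n_*$ contribute at most $\|a\|_1e^{C\sqrt{\log d}}(C\sqrt{\log d/d})^{n_*}$. This is $o(1)$ for a large enough constant $n_*$.

For $n\le n_*$, use (H2) to write

$$\langle\hat\xi_i,x\rangle^n=\|x_V\|^n\sum_{j\le n}\pi_{nj}\langle Y_j(\hat\xi_i),Y_j(\bar x)\rangle.$$

After summation over $i$, the term $j=0$ vanishes by Lemma 8(a), because $\Lambda$ annihilates multiples of $s$. The terms with $1\le j\le J$ vanish by Lemma 8(b), because $j\le n$.

In the remaining terms, $n\ge j\ge J+1$ and $\|x_V\|^n\pi_{nj}\le C\sqrt{D_j}$. Apply (13) with $b_i=a_i\hat w_{i,U}^{\,\mu}\hat s_i^n$, for which $\|b\|\le C^{|\mu|}Z$. The total empirical norm of these terms is at most

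$$CZ\sum_\mu\frac{(C\sqrt{\log d})^{|\mu|}}{\mu!}\le e^{C\sqrt{\log d}}Z=o(1).\qquad■$$

The coefficients of the network can be much larger than $N$. We therefore need a generalisation bound that depends on them only through their logarithm.

**Lemma 10 (From training error to risk)** *Fix $C_0>0$ and $\delta\in(0,1)$. W.h.p., every function $e(x)=\sum_{i\le2m}a_i\sin\langle w_i,x\rangle$ with $\|a\|_1\le d^{C_0}$ and $\max_i\|w_i\|\le C_0$ satisfies*

$$(1-\delta)\|e\|\le\|e\|_N+\delta.$$

**Proof** Fix such an $e$ with $\|e\|\ge\delta/2$. Replacing sine by its Taylor polynomial of degree $L$ changes $e$ in $L^4$ by at most $d^{C_0}(C\sqrt L)^{L+1}/(L+1)!=o(1)$. By Gaussian hypercontractivity, a polynomial of degree $L$ has $L^4$ norm at most $3^{L/2}$ times its $L^2$ norm. Hence $\|e\|_{L^4}\le2\cdot3^{L/2}\|e\|$ for large $d$.

The Chernoff bound, combined with $\exp(-\zeta)\le1-\zeta+\zeta^2/2$ for $\zeta\ge0$, gives

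$$\mathbb P\big(\|e\|_N^2\le(1-\delta)\|e\|^2\big)\le\exp\Big(-\frac{\delta^2N\|e\|^4}{2\|e\|_{L^4}^4}\Big)\le\exp(-Nd^{-o(1)}).$$

Thus each fixed $e$ satisfies $(1-\delta)\|e\|\le\|e\|_N+\delta/2$ except with this probability. For $\|e\|<\delta/2$ that inequality is trivial.

The parameter set has a net of mesh $d^{-C}$ with $\exp(O(md\log d))$ points. Since $N\ge d^{2\beta+4}$, a union bound covers the net. W.h.p. all training inputs have norm at most $2\sqrt d$. For large enough $C$, moving to the nearest point of the net then changes both $\|e\|$ and $\|e\|_N$ by $o(1)$. ■

**Proof of Theorem 1(ii)** Take $a$ from Lemma 8. Set $A_i=a_i^{(0)}a_i$ for $i\le m/2$ and $A_i=0$ otherwise, so that $f(\cdot;A,W^{(1)})=f_a$. By the law of large numbers, $\frac12\|f^*-f^*_{\le K}\|_N^2\to\mathcal R_K$. Lemma 9 and the bound $\lambda_2\|A\|^2\le d^{-(\beta+1)^2}$ then show that the minimum of the second-layer objective is at most $\mathcal R_K+o(1)$.

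This objective is $\lambda_2$-strongly convex and $(m+1)$-smooth, and its initial value is $O(1)$. After $T\ge(m+1)\lambda_2^{-1}\log d$ steps, it is within $O(1/d)$ of its minimum. Hence

$$\widehat{\mathcal R}(A^{(T)},W^{(1)})+\frac{\lambda_2}2\|A^{(T)}\|^2\le\mathcal R_K+o(1).$$

In particular, $\|A^{(T)}\|_1\le d^C$. Cauchy–Schwarz gives $\|g(w)\|\le\|f^*\|$ for all $w$, so the weights $w_i^{(1)}$ are bounded by Lemma 4(b). Applying Lemma 10 to $e=f(\cdot;A^{(T)},W^{(1)})-f^*$, with $\delta$ small enough, completes the proof. ■

## Appendix D. Calculations for the Examples

**Two sines.** If $\|u_1\|=\|u_2\|$, write $u_{1,2}=av\pm be$, where $e$ is a unit vector spanning $H$ and $b=\|u_1-u_2\|/2$. Then

$$F(t)=2\exp(-\|u_1\|^2/2)\sinh(at_v)\cosh(b\langle e,t\rangle).$$

So $q=\infty$ and $M=b^2-1$.

If the norms differ, put $\lambda_j'=\exp(-\|u_j\|^2/2)$ and $\zeta_j=\langle u_j,e\rangle$. The condition $e\perp v$ says that $\lambda_1'\zeta_1+\lambda_2'\zeta_2=0$. Hence both $\zeta_j$ are non-zero and $|\zeta_1|\ne|\zeta_2|$. The cubic coefficient of $F|_H$ is $\lambda_1'\zeta_1(\zeta_1^2-\zeta_2^2)/6\ne0$, so $q=3$.

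**Three or more orthonormal sines.** In the basis $u_1,\dots,u_r$ we have $H=\{t:\sum_jt_j=0\}$, and $F_3$ is a positive multiple of $\sum_jt_j^3$. At $t=(1,\dots,1,1-r)$, its Hessian is proportional to the quadratic form $\sum_{j<r}\zeta_j^2-(r-1)\zeta_r^2$ on $H$. This form is positive definite on $H\cap\{\zeta_r=0\}$. The vector $t$ is orthogonal to that subspace with respect to the form, and its value is $(r-1)-(r-1)^3\ne0$. So $q=3$ and the target is non-degenerate.

**Arbitrary odd flatness.** For orthonormal $u_1,u_2$, take

$$f^*(x)=\sin\langle u_1,x\rangle+\sum_{j=1}^{(q+1)/2}b_j\sin\big((2j-1)\langle u_2,x\rangle\big).$$

By invertibility of the Vandermonde matrix, we can choose the $b_j$ so that $\sum_jb_j\exp(-(2j-1)^2/2)(2j-1)^n$ is zero for odd $n<q$ and non-zero for $n=q$. Then $v=u_1$, the flatness is $q$, and $M=-1$.

**Proof of Corollary 2** For orthonormal $u_j$ we have $\langle u_j,v\rangle=r^{-1/2}$, $\|u_{j,H}\|^2=1-1/r$, and $\langle u_{i,H},u_{j,H}\rangle=-1/r$ for $i\ne j$. Expanding $e^{\mathrm i\langle u_j,x_H\rangle}$ in Hermite polynomials gives

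$$\|f_k^*\|^2=e^{-(1-1/r)}\cdot\frac{1-(-1)^ke^{-2/r}}2\cdot\frac{r(1-1/r)^k+r(r-1)(-1/r)^k}{k!}.$$

For $r=2$, this yields $2\mathcal R_0=2\mathcal R_1=1-e^{-2}-2e^{-1/2}(1-e^{-1})\approx0.098$. The best linear predictor has error $1-e^{-2}-2e^{-1}\approx0.129$.

The last numerator in the formula is at most $r^2$, and it is at least $2^{-k}$ for even $k$. Therefore $\log(1/\mathcal R_K)=(1+o(1))K\log K$, and $\mathcal R_K$ crosses $\epsilon$ at $K=(1+o(1))\ell$.

By Theorem 1, an exponent $\beta$ fails if $\mathcal R_K>\epsilon$. It succeeds if $\mathcal R_K<\epsilon$ and $\beta$ lies outside a discrete set. Finally, $K=\lfloor\beta\rfloor$ for $r=2$, while $K=\beta^2/2+O(\beta+1)$ for $r\ge3$. ■
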